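\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Expected Frame Bounds of Random Filterbanks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How far from one are the frame bounds of an untrained convolutional layer?
Haider, Lostanlen, Ehler, and Balazs state that, for Gaussian filters of length $T$, their expectations lie between the expected minimum and maximum of $T$ independent normalized chi-squared variables.
We show that the published proof has a gap, since it treats an eigenbasis that varies with the input as fixed.
We then give an elementary argument, based on the total variation of the frequency response, that handles both frame bounds at once.
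For $T\geq100$ it proves the statement in a stronger form, with only $\lceil(10T)^{2/3}\rceil$ variables.
For shorter filters it needs $T+30$ variables, so it does not recover the statement in full.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{t} initialization, a convolutional layer for raw audio is a random filterbank. It maps $x\in\RR^N$ to the circular convolutions $\Phi x=(x\ast w_j)_{j=1}^J$, where the filters $w_j\sim\mathcal N(0,(JT)^{-1}I)$ are independent and have length $T\leq N$. As in the definition of a filterbank in \cite{haider}, we take $J>1$ throughout. The stability of the layer is measured by the optimal frame bounds $A=\min_{\|x\|=1}\|\Phi x\|^2$ and $B=\max_{\|x\|=1}\|\Phi x\|^2$.

Write $Y_M^{\min}$ and $Y_M^{\max}$ for the smallest and the largest of $M$ independent $\chi^2(J)$ variables. The main theorem of Haider \emph{et al.} \cite[Thm.~III.1]{haider} asserts that
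\begin{equation}\label{eq:main}
J^{-1}\EE[Y_M^{\min}]\leq\EE[A]\leq1\leq\EE[B]\leq J^{-1}\EE[Y_M^{\max}]
\end{equation}
holds with $M=T$. Note that \eqref{eq:main} gets stronger as $M$ decreases. The argument in \cite{haider} is short, and it works when $T\leq2$ or $T=N$. However, its key step fails already for $T=3$ and $N=4$. It therefore has to be replaced, and we know of no other proof.

In this article, we prove \eqref{eq:main} with $M=T$ for all $T\geq100$, all $J>1$, and all $N$. In that range, $M$ of order $T^{2/3}$ is enough. We fall short of the full statement: for $3\leq T\leq99$ and $T<N$, we obtain \eqref{eq:main} with $M=T+30$, and we neither prove nor disprove it with $M=T$. Our proof is also longer than the argument that it replaces.

The tools are classical. Frame bounds are routinely read off the frequency response \cite{sedghi,aliasing}, and Daniely and Mehalel \cite{daniely} combine this with a union bound to control random layers with many channels. For a single Gaussian filter, Yakir and Zeitouni \cite{yakir} find the limit law of the minimum of the response as $T\to\infty$. Closest to our method is the work of Davies \cite{davies}, who applies Rice's level-crossing method \cite{rice} to chi-squared processes built from normalized sines and cosines; see also \cite{baluev}. We use an integrated form of his bound. Estimating an expected maximum by its excess over a threshold is an idea of Lai and Robbins \cite{lai}, and the comparison with the exponential law in Lemma~\ref{lem:order} is a standard device of reliability theory \cite{barlow}.

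Section~\ref{sec:response} locates the gap and bounds the excursions of the frequency response beyond a threshold. Section~\ref{sec:order} compares these excursions with order statistics. Two calculus estimates are proved in the appendix.

\section{Frequency Response of a Gaussian Filterbank}
\label{sec:response}

Let $G$ be the $J\times T$ standard Gaussian matrix with rows $\sqrt{JT}\,w_j^\top$. We index its columns symmetrically, by $t=-\frac{T-1}{2},\dots,\frac{T-1}{2}$ in unit steps, and put
\begin{gather*}
c_+(\omega)=T^{-1/2}(\cos t\omega)_t,\qquad
c_-(\omega)=T^{-1/2}(\sin t\omega)_t,\\
f(\omega)=\|Gc_+(\omega)\|^2+\|Gc_-(\omega)\|^2 .
\end{gather*}
Then $f(\omega)=J\sum_j|\sum_n w_j[n]e^{-in\omega}|^2$ is even and $2\pi$-periodic, and $f(0),f(\pi)\sim\chi^2(J)$. If $\hat x$ is the unitary discrete Fourier transform of $x$, Parseval's identity gives $J\|\Phi x\|^2=\sum_k f(2\pi k/N)|\hat x[k]|^2$. Thus $JA$ and $JB$ are the extreme values of $f$ on the grid $2\pi k/N$, and
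\begin{equation}\label{eq:sandwich}
\min_{[0,\pi]}f\leq JA\leq JB\leq\max_{[0,\pi]}f .
\end{equation}
The inner inequalities in \eqref{eq:main} always hold, because a unit impulse $x$ gives $\|\Phi x\|^2=\sum_j\|w_j\|^2$, which has mean one.

\subsection{The scope of a fixed eigenbasis}\label{sec:gap}

The proof in \cite{haider} takes an orthonormal eigenbasis $(b_k)$ of the $T\times T$ autocorrelation matrix of a unit vector $x$. It writes $J\|\Phi x\|^2$ as a convex combination of the independent $\chi^2(J)$ variables $Y_k=\|Gb_k\|^2$, and concludes that
\begin{equation}\label{eq:as}
\min_kY_k\leq JA\leq JB\leq\max_kY_k\quad\text{almost surely.}
\end{equation}

This is correct when one basis serves for all $x$. For $T=1$, $f$ is constant. For $T=2$, it is a convex combination of the independent variables $f(0)$ and $f(\pi)$. For $T=N$ and the real Fourier basis, each $f(2\pi k/N)$ is one of the $Y_k$ or the mean of two of them. In these cases, \eqref{eq:main} holds with $M=T$.

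In general, no fixed basis satisfies \eqref{eq:as}. Take $T=3$ and $N=4$. The frequencies $0$ and $\pi$ give $JB\geq\|Gv\|^2$ for both vectors $v=(1,\pm1,1)/\sqrt3$. By continuity, \eqref{eq:as} would imply $\|Gv\|^2\leq\max_k\|Gb_k\|^2$ for every matrix $G$. Choosing all rows of $G$ equal to $v$ forces $v=\pm b_k$ for some $k$. This cannot hold for both vectors, whose inner product is $1/3$. If one uses the eigenbasis of an optimal $x$ instead, then the basis depends on $G$, and the $Y_k$ need not be independent $\chi^2(J)$ variables.

\subsection{Excursions beyond a threshold}

From now on, let $T\geq2$. Fix $u>0$, let $S$ be either $(-\infty,u)$ or $(u,\infty)$, and set
\[
\psi(v)=|v-u|\,\ind_S(v).
\]
This function is nonnegative, monotone, and convex. Let $Y\sim\chi^2(J)$, and let $Z$ be the mean of two independent copies of $Y$. We also need the Dirichlet kernel and its Lebesgue constant,
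\[
D(\omega)=\frac1T\sum_t\cos2t\omega=\frac{\sin T\omega}{T\sin\omega},
\qquad L=\frac T\pi\int_0^\pi|D| .
\]

\begin{prop}\label{prop:tv}
For either choice of $S$,
\begin{align}
2\,\EE\Big[\max_{[0,\pi]}\psi(f)\Big]\leq{}&(2+\pi L)\,\EE[\psi(Y)]\nonumber\\
&+\sqrt{\pi/3}\;T\,\EE\big[\sqrt Z\,\ind_S(Z)\big]\nonumber\\
&+\sqrt{2\pi/3}\,\big(L-\tfrac34\big)\,\EE\big[\sqrt Y\,\ind_S(Y)\big].\label{eq:tv}
\end{align}
\end{prop}

The large factor $T$ multiplies only the term in $Z$, whose tails are lighter than those of $Y$. This is what will pay for the continuum of frequencies in \eqref{eq:sandwich}.

\begin{proof}
For $0<\omega<\pi$ we have $\|c_\pm\|^2=(1\pm D)/2>0$. Put
\[
b_\pm=\frac{c_\pm}{\|c_\pm\|},\quad Y_\pm=\|Gb_\pm\|^2,\quad s_\pm=\|b_\pm'\|,
\]
where primes denote derivatives in $\omega$. The vectors $b_+,b_+'$ are even in $t$, the vectors $b_-,b_-'$ are odd, and $b_\pm\perp b_\pm'$. So all four are orthogonal. Hence $Y_+$ and $Y_-$ are independent copies of $Y$, and we may take $Z=(Y_++Y_-)/2$. Moreover, given $Gb_+$ and $Gb_-$, the two derivatives
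\begin{equation}\label{eq:deriv}
Y_\pm'=2\langle Gb_\pm,Gb_\pm'\rangle\sim\mathcal N(0,4s_\pm^2Y_\pm)
\end{equation}
are independent. To bound $s_\pm$, set $\lambda=T^{-1}\sum_tt^2\leq T^2/12$ and $K=(\lambda T)^{-1}\sum_tt^2\cos2t\omega$. Then $\|c_\pm\|s_\pm\leq\|c_\pm'\|$ reads
\begin{equation}\label{eq:speed}
(1\pm D)\,s_\pm^2\leq\lambda(1\mp K).
\end{equation}

Let $\epsilon\in\{+,-\}$ be the sign of $D$. Then $f=(1-|D|)Z+|D|Y_\epsilon$, and convexity gives
\[
\psi(f)\leq H:=(1-|D|)\,\psi(Z)+|D|\,\psi(Y_\epsilon).
\]
The function $H$ is locally Lipschitz on $(0,\pi)$. At the endpoints, $|D|\to1$ while $Y_\pm\leq\|G\|^2$, so $H$ tends to $\psi(f(0))$ and $\psi(f(\pi))$. Integrating $H'$ from both ends yields
\begin{equation}\label{eq:ends}
2\,\EE[\max\psi(f)]\leq2\,\EE[\psi(Y)]+\int_0^\pi\EE|H'| .
\end{equation}
At each $\omega$ with $D\neq0$, almost surely,
\begin{align*}
|H'|\leq{}&|D'|\,|\psi(Y_\epsilon)-\psi(Z)|+(1-|D|)\,|Z'|\,\ind_S(Z)\\
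&+|D|\,|Y_\epsilon'|\,\ind_S(Y_\epsilon).
\end{align*}
These three terms produce the three lines of \eqref{eq:tv}.

First, $\psi(Z)$ lies between $\psi(Y_+)$ and $\psi(Y_-)$. Its distances to them have the same law and sum to at most $\psi(Y_+)+\psi(Y_-)$, so each has mean at most $\EE[\psi(Y)]$. Bernstein's inequality states that $\|p'\|_{L^1}\leq n\|p\|_{L^1}$ for trigonometric polynomials of degree $n$ \cite[Ch.~X]{zygmund}. As $D$ is even of degree $T-1$, it gives $\int_0^\pi|D'|\leq\pi L$.

Second, we use \eqref{eq:deriv}, Jensen's inequality, and the symmetry relation $\EE[Y_\pm\mid Z]=Z$ to get
\[
\EE\big[\,|Z'|\;\big|\;Z\big]\leq\sqrt{2/\pi}\,\sqrt{(s_+^2+s_-^2)Z}.
\]
By \eqref{eq:speed}, $(1-|D|)^2(s_+^2+s_-^2)\leq2\lambda$. The second term therefore contributes at most $2\sqrt{\pi\lambda}\,\EE[\sqrt Z\,\ind_S(Z)]$ to \eqref{eq:ends}.

The third term has mean $2\sqrt{2/\pi}\,|D|s_\epsilon\,\EE[\sqrt Y\,\ind_S(Y)]$ by \eqref{eq:deriv}. Since $(1+|D|)^{-1}\leq1-|D|/2$, inequality \eqref{eq:speed} and the AM--GM inequality give
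\[
s_\epsilon\leq\sqrt{\lambda(1-\epsilon K)(1-|D|/2)}
\leq\sqrt\lambda\,\Big(1-\frac{\epsilon K}2-\frac{|D|}4\Big).
\]
The functions $e^{2it\omega}$ are orthogonal on $[0,\pi]$, so $\int_0^\pi DK=\int_0^\pi D^2=\pi/T$. Hence $\int_0^\pi|D|s_\epsilon\leq\pi\sqrt\lambda\,(L-\frac34)/T$. We insert the three estimates into \eqref{eq:ends} and use $\lambda\leq T^2/12$.
\end{proof}

\section{From Excursions to Order Statistics}
\label{sec:order}

We now place the threshold so that $Y$ falls into $S$ with probability $2/M$. Both sides of the desired comparison can then be expressed through the single number $\EE[\psi(Y)]$.

\subsection{Expected frame bounds}

\begin{thm}\label{thm:main}
Let $\Phi$ consist of $J>1$ independent filters $w_j\sim\mathcal N(0,(JT)^{-1}I)$ of length $T\leq N$. Then \eqref{eq:main} holds with
\[
M=\begin{cases}\lceil(10T)^{2/3}\rceil&\text{if }T\geq100,\\ T+30&\text{if }T<100.\end{cases}
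\]
In particular, it holds with $M=T$ whenever $T\geq100$.
\end{thm}

Since $J\geq2$, the density of $Y$ is log-concave. Hence so are both tails, $\PP[Y<v]$ and $\PP[Y>v]$ \cite{bagnoli}. We need two more facts about this distribution.

\begin{lem}\label{lem:order}
Let $M\geq3$ and $\PP[Y\in S]=2/M$. Then
\begin{align*}
\EE[Y_M^{\min}]&\leq u-\tfrac M2\,\EE[\psi(Y)]&&\text{if }S=(-\infty,u),\\
\EE[Y_M^{\max}]&\geq u+\tfrac M2\,\EE[\psi(Y)]&&\text{if }S=(u,\infty).
\end{align*}
\end{lem}

\begin{proof}
Both right-hand sides equal $\EE[Y\mid Y\in S]$. Let $X=Y$ in the first case and $X=-Y$ in the second, and let $X_*$ be the minimum of $M$ independent copies of $X$. The function $\Lambda(v)=-\log\PP[X>v]$ is convex and increasing, and $\Lambda(X_*)$ is exponential with mean $1/M$. So $\Lambda(X_*)$ has the law of $UV/M$, where $U$ is uniform on $(0,1)$ and $V$ is an independent sum of two standard exponential variables. Jensen's inequality in $V$ gives $\EE[X_*]\leq\EE[\Lambda^{-1}(2U/M)]$. Since $\Lambda(v)\geq\PP[X\leq v]$, the value $\Lambda^{-1}(2U/M)$ is at most the $(2U/M)$-quantile of $X$, whose mean is $\EE[X\mid Y\in S]$.
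\end{proof}

\begin{lem}\label{lem:tail}
Let $\rho_Y$ and $\rho_Z$ be the densities of $Y$ and $Z$, and let $F$ be either tail of $Y$. For all $v>0$,
\[
\sqrt v\,\rho_Y(v)\leq\sqrt{F(v)/2},\qquad\sqrt v\,\rho_Z(v)\leq4F(v)^{3/2}.
\]
\end{lem}

This is a computation with gamma densities, which we carry out in the appendix.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Section~\ref{sec:gap}, we may assume $T\geq2$. For either type of half-line, choose $u$ with $\PP[Y\in S]=2/M$, and let $F$ be the corresponding tail. Then $\EE[\psi(Y)]=\int_SF$, and $F\leq F(u)=2/M$ on $S$. By log-concavity,
\[
\sqrt{F(v)/2}=\tfrac12\sqrt{MF(u)F(v)}\leq\tfrac12\sqrt M\,F\big(\tfrac{u+v}2\big).
\]
Integrating the bounds of Lemma~\ref{lem:tail} over $S$ thus gives
\begin{align*}
\EE\big[\sqrt Y\,\ind_S(Y)\big]&\leq\sqrt M\;\EE[\psi(Y)],\\
\EE\big[\sqrt Z\,\ind_S(Z)\big]&\leq4\sqrt{2/M}\;\EE[\psi(Y)].
\end{align*}
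We check in Section~\ref{sec:constants} that our choice of $M$ satisfies
\begin{equation}\label{eq:crit}
2+\pi L+\sqrt{\frac{2\pi}3}\left(\frac{4T}{\sqrt M}+\Big(L-\frac34\Big)\sqrt M\right)\leq M .
\end{equation}
Proposition~\ref{prop:tv} then yields $\EE[\max\psi(f)]\leq\frac M2\EE[\psi(Y)]$. For the lower half-line we have $\min f\geq u-\max\psi(f)$, and for the upper one $\max f\leq u+\max\psi(f)$. By Lemma~\ref{lem:order},
\[
\EE[\min f]\geq\EE[Y_M^{\min}],\qquad\EE[\max f]\leq\EE[Y_M^{\max}].
\]
With \eqref{eq:sandwich}, this proves \eqref{eq:main}. The last assertion follows because $\lceil(10T)^{2/3}\rceil\leq T$ for $T\geq100$.
\end{proof}

For example, let $J=2$, so that $Y$ is exponential. For $T\geq100$ the theorem gives $\EE[A]\geq1/\lceil(10T)^{2/3}\rceil$, whereas the choice $M=T$ gives $\EE[A]\geq1/T$.

\subsection{The number of chi-squared variables}\label{sec:constants}

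It remains to verify \eqref{eq:crit}. We use the classical estimate
\begin{equation}\label{eq:lebesgue}
L\leq1+\frac4{\pi^2}\log T,
\end{equation}
whose proof is recalled in the appendix.

If $T\geq100$, then $M\geq100$ and $T\leq M^{3/2}/10$. So $L$ is at most $\ell=1+4\pi^{-2}\log(M^{3/2}/10)$, and the left-hand side of \eqref{eq:crit} divided by $M$ is at most
\[
\frac{2+\pi\ell}M+\sqrt{\frac{2\pi}3}\left(\frac25+\frac{\ell-3/4}{\sqrt M}\right).
\]
This expression decreases for $M\geq100$. At $M=100$ we have $\ell<2.87$, and its value is less than $0.111+0.886<1$.

If $T<100$, then $L<2.87$. With $r=\sqrt M$ and $T=r^2-30$, inequality \eqref{eq:crit} follows from
\[
11.02+5.79\,(r^2-30)/r+3.07\,r\leq r^2,
\]
that is, from $r^3-8.86r^2-11.02r+173.7\geq0$. On $r>0$ this cubic is smallest at $r=6.474\ldots$, where it exceeds $2$.

\section{Conclusion}

The comparison of frame bounds with chi-squared order statistics cannot in general be obtained from a fixed eigenbasis. For long filters it holds for another reason: at most frequencies, the response is close to an average of two independent chi-squared variables, and such an average rarely takes extreme values. This establishes the theorem of \cite{haider} for $T\geq100$ and lowers the number of variables to order $T^{2/3}$, uniformly in $J$ and $N$. The statement with $M=T$ is left open for $3\leq T\leq99$ and $T<N$. We have not treated a single filter, $J=1$, for which the log-concavity used above fails.

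\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Put $\mu=v\rho_Y^2$ and $\nu=\sqrt v\,\rho_Z$, so that
\[
\mu(v)=\frac{v^{J-1}e^{-v}}{2^J\,\Gamma(J/2)^2},\qquad
\nu(v)=\frac{v^{J-1/2}e^{-v}}{\Gamma(J)} .
\]
Both functions vanish at $0$ and at $\infty$, and $(5/2)^{3/2}<4$. By integration from either end, it suffices to prove
\begin{equation}\label{eq:goal}
|\mu'|\leq\tfrac12\rho_Y\qquad\text{and}\qquad|(\nu^{2/3})'|\leq\tfrac52\rho_Y .
\end{equation}

For $y>0$ and $m\geq a$, define $h=y-1-\log y$ and
\[
R_a(m,y)=(1-y)^2y^{-a}\,me^{-mh}.
\]
We claim that
\begin{equation}\label{eq:R}
R_1\leq e\qquad\text{and}\qquad R_{1/2}\leq10/(3e).
\end{equation}
Let $a\in\{\frac12,1\}$. If $h\geq1/a$, then $me^{-mh}$ decreases for $m\geq a$, so
\[
R_a\leq a(1-y)^2e^{a(1-y)}\leq\max\{ae^a,\,4/(ae^2)\},
\]
which is enough. If $h<1/a$, then $e^{-1-1/a}<y<5$, and we may assume $y\neq1$. We have
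\[
h\geq\frac{3(1-y)^2}{2(1+2y)},
\]
because the difference vanishes at $y=1$ and has derivative $(y-1)^3/(y(1+2y)^2)$. Together with $me^{-mh}\leq1/(eh)$, this gives $R_a\leq\frac2{3e}(1+2y)y^{-a}$. On the stated range, $(1+2y)y^{-a}$ is at most $2+e^2$ for $a=1$ and at most $5$ for $a=\frac12$. This proves \eqref{eq:R}.

Next, $\beta(n)=n^ne^{-n}/\Gamma(n+\frac12)$ decreases in $n>0$. Indeed, $(\log\beta)'$ tends to $0$ at infinity, and
\[
(\log\beta)''(n)=\frac1n-\sum_{k\geq0}\frac1{(n+k+\frac12)^2}>0
\]
by the midpoint inequality for the convex function $y^{-2}$.

For the first part of \eqref{eq:goal}, write $m=J-1\geq1$ and $v=my$. Then $\mu=\frac12\beta(m/2)^2e^{-mh}$. Since $\beta(\frac12)^2=1/(2e)$,
\[
\Big(\frac{\mu'}{\rho_Y}\Big)^2=\frac{\mu\,(m-v)^2}v
=\tfrac12\,\beta(m/2)^2R_1(m,y)\leq\tfrac14 .
\]

For the second part, write $n=J-\frac12\geq\frac32$ and $v=ny$. Then $\nu=\beta(n)e^{-nh}$. By the duplication formula, $\nu=\gamma\,v^{3/2}\rho_Y^2$ with
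\[
\gamma=\frac{2\sqrt\pi\,\Gamma(J/2)}{\Gamma((J+1)/2)}\leq\sqrt{8\pi/n}.
\]
Here we used $\Gamma(z+\frac12)/\Gamma(z)\geq\sqrt{z-1/4}$ for $z\geq1$ \cite{kershaw}. Since $\beta(\frac32)^{1/3}<0.75$,
\begin{align*}
\Big(\frac{(\nu^{2/3})'}{\rho_Y}\Big)^2
&=\frac49\,\gamma\,\nu^{1/3}\,\frac{(n-v)^2}{\sqrt v}\\
&=\frac43\,\gamma\sqrt n\,\beta(n)^{1/3}R_{1/2}(n/3,y)\\
&\leq\sqrt{8\pi}\cdot\frac{10}{3e}<\frac{25}4 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of \eqref{eq:lebesgue}]
We follow Szeg\H{o} \cite{szego}. The identities
\[
|\sin\theta|=\frac8\pi\sum_{k\geq1}\frac{\sin^2k\theta}{4k^2-1},\qquad
\frac{\sin^2n\omega}{\sin\omega}=\sum_{j=1}^n\sin(2j-1)\omega
\]
give
\[
L=\frac8{\pi^2}\sum_{k\geq1}\frac1{4k^2-1}\sum_{j=1}^{kT}\frac1{j-1/2}.
\]
The terms with $j\leq k$ add up to the value of $L$ for $T=1$, which is $1$. For each $k$, the rest of the inner sum is at most $\int_k^{kT}dy/y=\log T$ by convexity. Finally, $\sum_{k\geq1}(4k^2-1)^{-1}=\frac12$.
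\end{proof}

\end{document}
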